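# Matching Bounds on the Failure Probability of Random-query Attacks on Real-valued Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary asks $t$ uniformly random subset-sum queries about a database in $[0,1]^n$ and receives answers with error at most $\tau$. It fails if its guess is at Euclidean distance at least $r=\epsilon\sqrt n$ from the database. For large $n$, $t\ge n$, $n^{-0.49}\le\epsilon\le 1/4$ and $0\le\tau\le r$, we show that the best worst-case failure probability is
$$\max\{r^{-t},\ (\tau/r)^{t-n},\ 2^{-n(t-n)}\}$$
up to a factor $e^{O(t)}$. The linear programming attack attains this value. The lower bound holds for every way of decoding random queries, efficient or not.

## 1 Introduction

In Statistical Disclosure Control, a curator holds sensitive records and releases statistics about them. Under *output perturbation*, the curator answers each query with a bounded error, in the hope that the error hides the individual records.

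Dinur and Nissim [3] showed that this hope is unfounded when the error is $o(\sqrt n)$, where $n$ is the number of records. Their adversary asks for the sums over random subsets of a binary database, and uses linear programming (LP) to find a database that agrees with the answers.

Merener [14] extended the attack to records in $[0,1]$ and described it by a single inequality. With $t$ queries and perturbation $\tau$, the probability of a relative error of at least $\epsilon$ is at most
$$(n+1)^n\Big(\frac{\alpha_\epsilon+\beta_\epsilon\tau}{\sqrt n}\Big)^{t},\tag{1.1}$$
where $\alpha_\epsilon,\beta_\epsilon$ depend only on $\epsilon$.

We ask how far (1.1) can be improved. The factor $(n+1)^n$ comes from a grid used in the proof, and the term $\alpha_\epsilon$ comes from rounding and from the error of a normal approximation. It is not clear that either belongs to the problem, or that LP makes the best use of the answers. We settle these questions for $t\geq n$, up to a constant factor per query.

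### 1.1 Related work

Dwork, McSherry and Talwar [4] gave an attack with $O(n)$ random linear queries that tolerates a fraction of arbitrary answers. Dwork and Yekhanin [5] gave a deterministic attack, which never fails. A lower bound on the failure probability must therefore refer to a given distribution of queries. We keep the uniform distribution of [3, 14]. Random queries matter when the adversary has limited control over what is asked, as in [1, 12].

Later analyses of reconstruction rest on the least singular value of the query matrix [2, 12]. For a $t\times n$ matrix with independent, identically distributed, centered subgaussian entries of variance one, Rudelson and Vershynin [18] proved that this value is below $x(\sqrt t-\sqrt{n-1})$ with probability at most $(Cx)^{t-n+1}+e^{-ct}$. Some exponential term is unavoidable for discrete entries. In our case, a given individual appears in no query with probability $2^{-t}$. That event costs the adversary only one record, so the failure probability of the attack can be far smaller.

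What matters here is the probability of a *flat* approximate null vector, one whose Euclidean norm is large compared with its largest coordinate. The closest results concern singularity and rank. Tikhomirov [22] proved that a random sign matrix is singular with probability $2^{-(1+o(1))n}$, and Hu, Song and Wu [9] found the exact asymptotics. A square Bernoulli matrix has corank at least $k$ with probability $2^{-(1+o(1))nk}$ for fixed $k$ [11] and for $k=o(\sqrt{\log n})$ [19]. For sign matrices the bound $e^{-cnk}$ holds for all $k$ [10].

Our upper bound follows Tikhomirov's *inversion of randomness*, which shows that few vectors have unusually concentrated subset sums. The proportion of such vectors is bounded by $e^{-Bn}$ for every fixed $B$ in [9, 22], and by $e^{-cn\sqrt{\log n}}$ in [19]. We need the order $n^{-n/2}$. The Fourier moment method in part (iii) of our Lemma 6 is due to Hu, Song and Wu [9], and a version organized by rank appears in Gong [7]. Part (ii) starts from the level sets of Halász [8]. Lemma 8 is a continuous form of random rounding [13, 22].

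Our lower bound needs a random hyperplane with a flat normal vector. For centered entries, Nguyen and Vu [15] show that the coordinates of the unit normal are typically $O(\sqrt{\log n/n})$. We need $O(1/\sqrt n)$, and obtain it with probability $e^{-O(n)}$.

### 1.2 This work

Measure the error in the Euclidean norm, and put $r=\epsilon\sqrt n$, $k=t-n$ and
$$\Psi=\max\big\{\,r^{-t},\ (\tau/r)^{k},\ 2^{-nk}\,\big\},\tag{1.2}$$
with $0^0=1$. Suppose that $n$ is large, $t\ge n$, $n^{-0.49}\le\epsilon\le1/4$ and $0\le\tau\le r$. Theorem 11 gives absolute constants $c,C>0$ such that the LP attack fails with probability at most $C^t\Psi$, while every adversary using $t$ uniformly random queries fails, on some database and sanitizer, with probability at least $c^t\Psi$.

Each term describes a way to fail.

* Two groups of about $r^2$ individuals may be represented equally in every query. This gives $r^{-t}$.
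* About $n$ queries may leave one flat direction undetermined, and the noise may hide it from the others. This gives $(\tau/r)^k$.
* The remaining queries may miss that direction exactly, for instance by repeating earlier ones. This gives $2^{-nk}$.

For fixed $\epsilon$ and $1\le\tau\le r$, the factor $(n+1)^n$ in (1.1) can thus be lowered to $(\sqrt n/\tau)^n$ and no further, up to $e^{O(t)}$. The term $\alpha_\epsilon$ reflects a real obstruction: exact answers still leave a failure probability of at least $(c/\sqrt n)^t$. With exact answers, this floor is reached after only about $\frac12\log_2 n$ queries beyond the first $n$ (Corollary 12).

For $\tau\ge1$, the upper bound is within reach of standard net arguments. The main contributions are the lower bound and the upper bound for $\tau<1$, where the arithmetic of subset sums matters.

### 1.3 Organization of the paper

Section 2 fixes the model and lists the results we quote. Section 3 translates failure into a property of the query matrix. Section 4 proves the bounds from two lemmas, which are proved in the Appendix (Section 6). Section 5 discusses variants and limitations.

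## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is always larger than an absolute constant. Logarithms are natural unless a base is shown. We write $\operatorname{vol}$ for Lebesgue measure, $e(x)=e^{2\pi ix}$, and $\|x\|_{\mathbb T}$ for the Euclidean distance from $x$ to the integer lattice. In probabilities and expectations, $b$ is uniform in $\{0,1\}^n$ unless stated otherwise.

**Definition 1.** A *database* is a vector $d\in[0,1]^n$. A *query* is a vector $b\in\{0,1\}^n$, with true answer $\langle b,d\rangle$. A *sanitizer* with perturbation $\tau\ge0$ is a function $A_d$ such that $|A_d(b)-\langle b,d\rangle|\le\tau$ for every query $b$.

**Definition 2.** A *random-query adversary* $M$ draws $t$ independent uniform queries $b_1,\dots,b_t$. It outputs a vector $M^{A_d}\in\mathbb R^n$ that is a measurable function of the queries, their answers and its own coins. Its *failure probability* is
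$$F(M)=\sup_{d,\,A_d}P\big[\|M^{A_d}-d\|_2\ge\epsilon\sqrt n\big],$$
where the supremum is over databases and sanitizers with perturbation $\tau$.

As in [14], the database and the sanitizer are fixed before the queries are drawn. The *query matrix* $Q$ has rows $b_1,\dots,b_t$. From now on $r,k,\Psi$ are as in (1.2), and
$$t\ge n,\qquad n^{-0.49}\le\epsilon\le1/4,\qquad 0\le\tau\le r.\tag{2.1}$$

We quote three classical results.

* *Erdős's inequality* [6]. If at least $s$ coordinates of $y$ have modulus at least $\lambda>0$, then $\langle b,y\rangle$ lies in any given half-open interval of length $\lambda$ with probability at most $1/\sqrt s$.
* *The Berry–Esseen theorem* [17]. For $y\neq0$, the distribution function of $\langle b,y\rangle$ differs from the normal one with the same mean and variance by at most $C\sum_i|y_i|^3/\|y\|_2^3$.
* *Talagrand's inequality* [20]. If $f$ is convex and $1$-Lipschitz, and $f(b)$ has median $\mathrm m$, then $P[|f(b)-\mathrm m|\ge u]\le4e^{-u^2/4}$.

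The last has a standard consequence (compare [21]). If a subspace $W$ has codimension at least $q$, then
$$P\big[\operatorname{dist}(b,W)<\sqrt q/4\big]\le Ce^{-cq}.\tag{2.2}$$
Indeed, $f=\operatorname{dist}(\cdot,W)$ has $Ef^2\ge q/4$ and $E(f-\mathrm m)^2\le16$. Hence $\mathrm m\ge\sqrt q/2-4$, and (2.2) follows.

## 3 Describing the failure event

### 3.1 When the LP attack fails

The attack of [14] is the following.

**Algorithm $M_{LP}$.**

(1) Draw $b_1,\dots,b_t$ independently and uniformly, and obtain their answers.

(2) Output any $x\in[0,1]^n$ with $|\langle b_j,x\rangle-A_d(b_j)|\le\tau$ for all $j$.

**Lemma 3.** *$F(M_{LP})$ is at most the probability that some $y\in[-1,1]^n$ has $\|y\|_2\ge r$ and $\|Qy\|_\infty\le2\tau$.*

*Proof.* If the output $x$ fails, take $y=x-d$. □

### 3.2 When every adversary fails

The converse needs more care, because the database cannot be chosen after seeing $Q$.

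**Lemma 4.** *Suppose that, with probability $p$, some $w\in[-\frac34,\frac34]^n$ has $\|w\|_2\ge2r$ and $\|Qw\|_\infty\le\tau$. Then $F(M)\ge\frac12\,8^{-t}p$ for every random-query adversary $M$.*

*Proof.* Take $d$ uniform in $[0,1]^n$. For each $b\in\{0,1\}^n$ take an independent $\xi_b$, uniform in $[-1,1]$, and put $A_d(b)=\langle b,d\rangle+\tau\xi_b$.

Fix the coins of $M$ and a matrix $Q$ for which $w$ exists. Let $\Delta_b=\langle b,w\rangle/\tau$ if $b$ is a row of $Q$ and $\tau>0$, and let $\Delta_b=0$ otherwise. The translation $(d,\xi)\mapsto(d+w,\xi-\Delta)$ changes none of the answers received.

Since $|w_i|\le3/4$ and $|\Delta_b|\le1$, a fraction at least $4^{-n}2^{-t}$ of the box of pairs $(d,\xi)$ is translated into the box. At each such pair, $M$ fails either there or at its translate, because $\|w\|_2\ge2r$. So $M$ fails on a fraction at least $\frac12 8^{-t}$ of the box.

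Average over $Q$ and the coins, and then fix a pair $(d,\xi)$ whose failure probability is at least the average. □

### 3.3 Small-ball probabilities

For the lower bound we need one interval near the origin that is not too unlikely.

**Lemma 5.** *There is an absolute integer $\kappa\geq1$ with the following property. Let $y\in[-1,1]^n$ satisfy $\|y\|_2\ge\sqrt n/2$ and $|\sum_iy_i|\le\sqrt n$. For every $0\le\lambda\le2\sqrt n$ there is $a\in[-\kappa,\kappa]$ with*
$$P[|\langle b,y\rangle-a|\le\lambda]\ge\max\{c\lambda/\sqrt n,\ 2^{-n}\}.$$

*Proof.* The mean of $\langle b,y\rangle$ has modulus at most $\sqrt n/2$, and its standard deviation lies in $[\sqrt n/4,\sqrt n/2]$. The matching normal density is therefore at least $c/\sqrt n$ on $[-2\sqrt n,2\sqrt n]$. The Berry–Esseen error is at most $C/\sqrt n$. For a large enough $\kappa$, this gives $P[|\langle b,y\rangle|\le\lambda]\ge c\lambda/\sqrt n$ whenever $\kappa\le\lambda\le2\sqrt n$.

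For $0<\lambda<\kappa$, cover $[-\kappa,\kappa]$ by at most $2\kappa/\lambda$ intervals of radius $\lambda$ centered in it, and take the most likely one. For $\lambda=0$, take $a=0$, which is attained at $b=0$. Finally, any positive probability is at least $2^{-n}$. □

For the upper bound we use a smooth substitute for an interval. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, let
$$\psi(x)=\operatorname{sinc}^2(x+\tfrac14)+\operatorname{sinc}^2(x-\tfrac14),\qquad\text{so that}\qquad\hat\psi(\theta)=2\cos(\pi\theta/2)\,(1-|\theta|)_+ .$$
Thus $0\le\hat\psi\le2$, and $\hat\psi$ vanishes outside $(-1,1)$. The two squared sines in $\psi$ add up to $1$, so $c\le(1+x^2)\psi(x)\le C$. Hence there is an absolute $K\ge1$ with
$$\psi(x+u)\le K(1+u^2)\psi(x),\qquad\psi(x)\le K\psi(x/2).\tag{3.1}$$

For $\eta>0$ put $\varphi_y(\theta)=E\,e(\theta\langle b,y\rangle)$ and
$$h_\eta(y)=E\,\psi(\langle b,y\rangle/\eta)=\eta\int\hat\psi(\eta\theta)\varphi_y(\theta)\,d\theta.\tag{3.2}$$
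We have $|\varphi_y(\theta)|=\prod_i|\cos\pi\theta y_i|\le\exp(-\|\theta y\|_{\mathbb T}^2)$. If $y\in[-2,2]^n$ and $|\theta|\le1/4$, then $\|\theta y\|_{\mathbb T}=|\theta|\,\|y\|_2$. For nonzero such $y$ it follows that
$$\int_{|\theta|\le1/4}\hat\psi(\eta\theta)|\varphi_y(\theta)|\,d\theta\le\frac4{\|y\|_2}.\tag{3.3}$$

So low frequencies contribute $O(\eta/\|y\|_2)$ to $h_\eta(y)$. Fix $L=1+128e\sum_{s\ge1}\sqrt s\,e^{-s/2}$. We call *structured at scale $\eta$* the vectors in
$$S_\eta=\{y\in[-2,2]^n:\ \|y\|_2\,h_\eta(y)\ge L\eta\}.$$

## 4 Results

The following two lemmas are proved in the Appendix. Put $m=2\lceil n/\log n\rceil$ and $\eta_0=2^{2m-n}$.

**Lemma 6.** *The sets $S_\eta$ satisfy:*

(i) *$S_\eta=\emptyset$ for $\eta\ge4$;*

(ii) *$\operatorname{vol}(S_\eta)\le(C/\sqrt n)^n$ for $\eta\ge e^{-n/1000}$;*

(iii) *$\operatorname{vol}(S_\eta)\le(C\log n/\sqrt n)^n$ for $\eta\ge\eta_0$.*

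**Lemma 7.** *Let $b_1,\dots,b_{n-1}$ be independent and uniform in $\{0,1\}^n$. With probability at least $c^n$, there are $y\in[-1,1]^n$ and $a\in[-\kappa,\kappa]$ such that $\langle b_j,y\rangle=a$ for all $j$, $|\sum_iy_i|\le\sqrt n$, and $|y_i|\ge0.7$ for all but $\lceil n^{0.8}\rceil$ indices $i$.*

We begin with the upper bound, where an integral takes the place of the grid of [14]. Put $L'=4KL$. Let $E_\eta$ be the event that some $y\in[-1,1]^n$ satisfies
$$\|y\|_2=r,\qquad\|Qy\|_\infty\le\eta,\qquad h_\eta(y)\le2KL'\eta/r.$$
Let $E'_\eta$ be the event that some such $y$ also satisfies $h_\eta(y)\ge L'\eta/r$.

**Lemma 8.** *For $0<\eta\le r/2$,*
$$P[E_\eta]\le C^t(\eta/r)^k,\qquad P[E'_\eta]\le C^t\,r^{-t}\,\eta^k\,n^{n/2}\operatorname{vol}(S_\eta).$$

*Proof.* Fix $Q$ and a vector $y$ witnessing the event. Let $z$ be uniform in $[-\eta/\sqrt n,\eta/\sqrt n]^n$, and put $x=y+z$. Then $x\in[-2,2]^n$ and $r/2\le\|x\|_2\le2r$.

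For each $b\in\{0,1\}^n$ put
$$u_b=\langle b,z\rangle/\eta,\qquad\mu(b)=2^{-n}\psi(\langle b,y\rangle/\eta)/h_\eta(y).$$
The weights $\mu(b)$ add up to $1$, and $E_zu_b^2\le1/3$. By Markov's inequality, with probability at least $1/3$ over $z$,
$$\sum_b\mu(b)u_b^2+\frac1t\sum_{j=1}^tu_{b_j}^2\le1.$$
For these $z$, (3.1) and Jensen's inequality give
$$\frac{h_\eta(y)}{2K}\le h_\eta(x)\le2Kh_\eta(y),\qquad\prod_j\psi\Big(\frac{\langle b_j,x\rangle}\eta\Big)\ge\prod_j\frac c{1+u_{b_j}^2}\ge(c/2)^t.$$

So $x$ lies in the deterministic set $X=\{x:\|x\|_2\le2r,\ h_\eta(x)\le4K^2L'\eta/r\}$. Therefore, on $E_\eta$,
$$\int_X\prod_j\psi(\langle b_j,x\rangle/\eta)\,dx\ge c^t(\eta/\sqrt n)^n.$$
The expectation of the left side over $Q$ is $\int_Xh_\eta^t\le\operatorname{vol}(X)(C\eta/r)^t$. Since $\operatorname{vol}(X)\le(Cr/\sqrt n)^n$, Markov's inequality proves the first bound.

On $E'_\eta$ we also have $\|x\|_2h_\eta(x)\ge L'\eta/(4K)=L\eta$. The same argument with $X\cap S_\eta$ in place of $X$ proves the second bound. □

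**Proposition 9.** *Under (2.1), the probability that some $y\in[-1,1]^n$ has $\|y\|_2\ge r$ and $\|Qy\|_\infty\le2\tau$ is at most $C^t\Psi$.*

*Proof.* If $\tau\ge r/4$, then $\Psi\ge4^{-t}$ and there is nothing to prove. Otherwise $\eta_*=\max\{2\tau,\eta_0\}\le r/2$.

Given $y$ as in the statement, shrink it so that $\|y\|_2=r$, and put $D(\eta)=rh_\eta(y)/\eta$. By (3.1), $D(\eta)\le2KD(2\eta)$. By Lemma 6(i), $D(\eta)<L'$ for $\eta\ge4$.

If $D(\eta_*)<L'$, then $E_{\eta_*}$ occurs. Otherwise, let $\eta$ be the largest number of the form $2^i\eta_*$, $i\ge0$, with $D(\eta)\ge L'$. Then $\eta<4\le r/2$ and $D(\eta)\le2KL'$, so $E'_\eta$ occurs. There are at most $n+2$ possible values of this $\eta$.

Apply Lemma 8, using Lemma 6(ii) when $\eta\ge e^{-n/1000}$ and Lemma 6(iii) otherwise. The probability is at most
$$C^t\Big[(2\tau/r)^k+r^{-t}+(\eta_0/r)^k+r^{-t}\big(e^{-k/1000}\log n\big)^n\Big].$$
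The first two terms in the bracket are at most $2^t\Psi$.

Consider the third. If $k\le\log_2n$, then $\eta_0^k=2^{2mk}2^{-nk}\le C^n\Psi$. If $k>\log_2n$, then $\eta_0^k\le2^{-nk/2}\le n^{-n/2}\le r^{-n}$, so the term is at most $r^{-t}$.

The fourth is at most $r^{-t}$ if $k\ge1000\log\log n$. Otherwise $2^k\log n\le(\log n)^{1001}\le n^{0.01}\le r$, and the term is at most $(\log n/r)^n\le2^{-nk}$. □

We turn to the lower bound. Prescribing a bounded number of columns of $Q$ costs only $e^{-O(t)}$, and we use such columns to absorb the offsets in Lemmas 5 and 7.

**Proposition 10.** *Under (2.1), with probability at least $c^t\Psi$ there is $w\in[-\frac34,\frac34]^n$ with $\|w\|_2\ge2r$ and $\|Qw\|_\infty\le\tau$.*

*Proof.* We first obtain the term $r^{-t}$. Let $u=\lceil4r^2\rceil$, so that $2u\le n$. Let $w$ have $u$ coordinates equal to $3/4$, $u$ equal to $-3/4$, and the rest zero. Then $\|w\|_2\ge2r$ and
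$$P[\langle b,w\rangle=0]=\binom{2u}u4^{-u}\ge\frac1{2\sqrt u}\ge\frac1{5r}.$$
Hence $Qw=0$ with probability at least $(5r)^{-t}$.

For the other two terms, put $n'=n-2\kappa$ and $\lambda=\tau/(3\epsilon)\le\sqrt n/3$. Call the first $n'-1$ rows of $Q$ *early* and the other $k+2\kappa+1$ rows *late*. Split the last $2\kappa$ columns into two groups of $\kappa$. With probability $4^{-\kappa t}$, every column of the first group is the indicator of the early rows, and every column of the second is the indicator of the late rows.

Independently of this, write $b_j'$ for the first $n'$ entries of row $j$. With probability at least $c^n$, the early rows admit a pair $(y,a)$ as in Lemma 7, in dimension $n'$. Choose one as a function of those rows. It has $\|y\|_2\ge\frac23\sqrt n$.

Lemma 5 gives $a'\in[-\kappa,\kappa]$ such that each late row independently satisfies $|\langle b'_j,y\rangle-a'|\le\lambda$ with probability at least $\max\{c\tau/r,2^{-n}\}$. All late rows do so with probability at least
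$$2^{-n(2\kappa+1)}\,c^k\max\{\tau/r,2^{-n}\}^k.$$

When all these events occur, extend $y$ to $\tilde y\in[-1,1]^n$ by the value $-a/\kappa$ on the first group and $-a'/\kappa$ on the second. Then $\|Q\tilde y\|_\infty\le\lambda$, and $w=3\epsilon\tilde y$ has the required properties. □

**Theorem 11.** *There are absolute constants $c,C,n_0>0$ such that the following holds. Let $t\ge n\ge n_0$, $n^{-0.49}\le\epsilon\le1/4$, $r=\epsilon\sqrt n$ and $0\le\tau\le r$, and put*
$$\Psi=\max\{r^{-t},\ (\tau/r)^{t-n},\ 2^{-n(t-n)}\}.$$

(a) *$F(M_{LP})\le C^t\Psi$, whichever feasible point the algorithm outputs.*

(b) *$F(M)\ge c^t\Psi$ for every random-query adversary $M$.*

(c) *For a uniformly random $Q\in\{0,1\}^{t\times n}$,*
$$c^t\Psi\le P\big[\exists\,y\in[-1,1]^n:\ \|y\|_2\ge r,\ \|Qy\|_\infty\le\tau\big]\le C^t\Psi.$$

*Proof.* Part (a) follows from Lemma 3 and Proposition 9. Part (b) follows from Lemma 4 and Proposition 10. Part (c) follows from the two propositions. □

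Let $F^*$ be the infimum of $F(M)$ over random-query adversaries. Taking logarithms in Theorem 11 gives the following.

**Corollary 12.** *Fix $\epsilon\in(0,1/4]$, and let $\tau=0$ and $t=n+k\geq n$. For large $n$, both $F=F^*$ and $F=F(M_{LP})$ satisfy*
$$\log_2(1/F)=\min\{nk,\ \tfrac t2\log_2n\}+O_\epsilon(t).$$

The two expressions in the minimum cross at $k=\frac12\log_2n+o(1)$. By comparison, (1.1) says nothing until $t$ is about $2n$.

**Corollary 13.** *Fix $\epsilon\in(0,1/4]$ and $\nu,\zeta>0$, and let $\tau=n^{1/2-\nu}$. The least number of uniformly random queries with which some adversary has failure probability at most $n^{-\zeta n}$ is*
$$(1+o(1))\,n\max\{1+\zeta/\nu,\ 2\zeta\},$$
*and $M_{LP}$ achieves this.*

*Proof.* For $n\le t=O(n)$, both $\log F^*$ and $\log F(M_{LP})$ equal $-\min\{\nu(t-n),t/2\}\log n+O(n)$. Fewer than $n$ queries cannot suffice: an adversary may ignore queries, and $F^*\ge c^n$ at $t=n$. □

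**Remark 1.** Inequality (1.1) certifies the same failure probability with $(1+o(1))n(1+\zeta)/\min\{\nu,1/2\}$ queries. In the example $\tau=n^{1/3}$ of [14], this is about $(6+6\zeta)n$. The true number is about $(1+6\zeta)n$.

## 5 Concluding remarks

**Other error measures.** For fixed $\epsilon,\gamma\in(0,1/4]$, parts (a) and (b) of Theorem 11 also hold for the other two measures in [14], with constants depending on $\epsilon$ and $\gamma$. Failure then means an $\ell_1$ error of at least $\epsilon n$, or an error of at least $\gamma$ in at least $\epsilon n$ coordinates.

Either event forces a Euclidean error of at least $\min\{\epsilon,\gamma\sqrt\epsilon\}\sqrt n$, which gives (a). For (b), take $u=\lfloor n/2\rfloor$, $\lambda=\tau$ and $w=\frac34\tilde y$ in Proposition 10. All but $o(n)$ coordinates of $w$ then have modulus at least $0.52$, so no output succeeds for both $d$ and $d+w$.

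**Binary databases.** If $d$ is known to be binary, an adversary can search for a consistent binary database. By Erdős's inequality and a union bound over $\{0,\pm1\}^n$, it fails with probability at most $3^n((4\tau+1)/r)^t$. For $1\le\tau\le r$, real-valued records therefore raise the best failure probability by a factor of at least $c^t(r/\tau)^n$.

**Limitations.** The bounds differ by a factor $e^{O(t)}$. They determine $\log F$ asymptotically when $\log(1/\Psi)/t\to\infty$, but they do not locate the point at which the attack starts to succeed with constant probability. We have not determined the failure probability for $t<n$. The lower restriction on $\epsilon$ is essential to our argument only in the last line of Proposition 9, and we expect that it can be relaxed.

## 6 Appendix

### 6.1 Proof of Lemma 6

Part (i) follows from (3.2) and (3.3), since $L>4$. From now on $\eta<4$ and $R=1/\eta$.

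**Proof of (ii).** We show that every structured vector has a short list of nearly integral dilates, and then bound the volume belonging to each list.

*Step 1: many separated frequencies.* Fix $y\in S_\eta$. For integers $s\ge1$, let
$$T_s=\{\theta\in[0,R]:\|\theta y\|_{\mathbb T}^2\le s\},$$
and let $N_s$ be the number of intervals $[i/4,(i+1)/4)$ that meet $T_s$. Two points $\theta,\theta'\in T_s$ in the same interval satisfy $|\theta-\theta'|\,\|y\|_2=\|(\theta-\theta')y\|_{\mathbb T}\le2\sqrt s$. So $T_s$ has measure at most $2\sqrt sN_s/\|y\|_2$. By (3.2),
$$L\le4\|y\|_2\int_0^Re^{-\|\theta y\|^2_{\mathbb T}}\,d\theta\le8e\sum_{s\ge1}\sqrt s\,e^{-s}N_s.$$
By the choice of $L$, some $s$ has $N_s\ge16e^{s/2}$. As $N_s\le4R+1\le8R$, we get $s\le2\log R\le n/500$.

Take a point of $T_s$ from the 8th, 16th, 24th, … of these $N_s$ intervals, and round it down to a multiple of $1/n$. This gives a $1$-separated set $T\subseteq[1,R]\cap\frac1n\mathbb Z$ with $|T|\ge e^{s/2}$. Rounding moves $\theta y$ by at most $2/\sqrt n$, so $\|\theta y\|^2_{\mathbb T}\le4s$ for all $\theta\in T$.

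*Step 2: a short list.* For $\omega>0$, Poisson summation gives
$$\vartheta_\omega(x):=\sum_{z\in\mathbb Z}e^{-\pi\omega^2(x-z)^2}=\sum_{a\in\mathbb Z}g_\omega(a)e(ax),\qquad g_\omega(a)=\omega^{-1}e^{-\pi a^2/\omega^2}.$$
Put $\omega=\sqrt{n/s}$ and $\ell=\lceil\log_2s\rceil$. For $\Theta=(\theta_0,\dots,\theta_\ell)$, define
$$I(\Theta)=\int\psi(x)\,\vartheta_\omega(\theta_0x)\prod_{j=1}^\ell\vartheta_4(\theta_jx)\,dx.$$
Expanding the Fourier series,
$$I(\Theta)\le\frac2\omega\sum_{a\in\mathbb Z^{\ell+1}}\ \prod_{j=1}^\ell g_4(a_j)\ \mathbf 1\Big\{\Big|\sum_{j=0}^\ell a_j\theta_j\Big|<1\Big\}.$$

Let $\theta_0=\max T$, and draw $\theta_1,\dots,\theta_\ell$ independently and uniformly from $T$. Because $\theta_0\geq1$ is the largest frequency, a nonzero term has $|a_0|\le\sum_{j\ge1}|a_j|$. In particular, the terms with $a_1=\dots=a_\ell=0$ contribute exactly $4^{-\ell}$ to the sum.

If $a_j\ne0$ for some $j\ge1$, then given the other frequencies, the indicator confines $\theta_j$ to an open interval of length at most $2$. This has probability at most $2/|T|$. With $C_0=\sum_{a\in\mathbb Z}g_4(a)(1+2|a|)$, we obtain
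$$E\,I(\Theta)\le\frac2\omega\Big(4^{-\ell}+\frac{2C_0^\ell}{|T|}\Big)\le\frac{C_1}{4^\ell\omega}.\tag{6.1}$$
Here $C_1$ is absolute, because $(4C_0)^\ell$ is bounded by a fixed polynomial in $s$, while $|T|\ge e^{s/2}$.

Thus for every $y\in S_\eta$ there are $s\le n/500$ and $\Theta\in([1,R]\cap\frac1n\mathbb Z)^{\ell+1}$ such that $I(\Theta)\le C_1/(4^\ell\omega)$ and $\|\theta_jy\|^2_{\mathbb T}\le4s$ for all $j$.

*Step 3: volume.* Fix $s$ and $\Theta$ with $I(\Theta)\le C_1/(4^\ell\omega)$. Keeping one term of each $\vartheta$, every $y\in[-2,2]^n$ with $\|\theta_jy\|^2_{\mathbb T}\le4s$ for all $j$ satisfies
$$\prod_{i=1}^n\Big[\psi(y_i)\,\vartheta_\omega(\theta_0y_i)\prod_{j=1}^\ell\vartheta_4(\theta_jy_i)\Big]\ge c^ne^{-4\pi n-64\pi s\ell}.$$
The left side is nonnegative on $\mathbb R^n$ and has integral $I(\Theta)^n$. Since $\sqrt s\le2^\ell$, these $y$ have volume at most
$$C^ne^{64\pi s\ell}\big(4^{-\ell}\sqrt{s/n}\big)^n\le(C/\sqrt n)^n\big(e^{64\pi s}2^{-n}\big)^\ell.$$
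There are at most $(nR)^{\ell+1}$ lists for each $s$, and $nR\,e^{64\pi s}\le ne^{0.41n}\le2^n$. Summing over $\Theta$ and $s$ gives $\operatorname{vol}(S_\eta)\le n^2R\,(C/\sqrt n)^n$, which proves (ii). □

For (iii) we combine Odlyzko's bound [16] with Erdős's inequality.

**Lemma 14.** *Let $V\subseteq\mathbb R^m$ be a subspace of codimension $j$. Let $\theta\in\mathbb R^m$ have $|\theta_i|\ge1/4$ for all $i$. For $\beta$ uniform in $\{0,1\}^m$,*
$$P[\beta\in V,\ |\langle\beta,\theta\rangle|\le1]\le C\,2^{-j}\sqrt{(j+1)/m}.$$

*Proof.* Write $V=\{x:x_J=Wx_{J^c}\}$ for a set $J$ of $j$ coordinates. Conditioning on $\beta_{J^c}$ gives $P[\beta\in V]\le2^{-j}$. This suffices for $j\ge m/2$, so let $j<m/2$.

Suppose that some row of $W$ has at least $m/(4j)$ nonzero entries. Its equation holds with probability at most $2\sqrt{j/m}$, by Erdős's inequality. Given $\beta_{J^c}$ and the coordinate of $J$ belonging to that row, the other equations hold with probability at most $2^{-(j-1)}$.

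Otherwise, which includes $j=0$, at least $m/4$ columns of $W$ vanish. The event $\beta\in V$ does not involve the corresponding coordinates. Erdős's inequality applied to them gives $P[|\langle\beta,\theta\rangle|\le1\mid\beta\in V]\le C/\sqrt m$. □

**Proof of (iii).** Now $R\le2^{n-2m}$. The function
$$G(y)=\int_{1/4\le|\theta|\le R}\hat\psi(\eta\theta)\varphi_y(\theta)\,d\theta$$
is real and bounded. On $S_\eta$ we have $G(y)\ge(L-4)/\|y\|_2\ge1/\sqrt n$, by (3.2) and (3.3). Since $m$ is even and $n^{m/2}\le C^n$,
$$\operatorname{vol}(S_\eta)\le C^n\int_{\mathbb R^n}G(y)^m\prod_i\psi(y_i)\,dy.$$

Let $\Omega=\{\theta\in\mathbb R^m:1/4\le|\theta_l|\le R\text{ for all }l\}$. Let $\beta_1,\dots,\beta_n$ be independent and uniform in $\{0,1\}^m$. Then
$$\prod_{l=1}^m\varphi_y(\theta_l)=E\prod_{i=1}^ne(y_i\langle\beta_i,\theta\rangle).$$
Expand $G^m$ and integrate over $y$. The $i$th factor becomes $\hat\psi(\langle\beta_i,\theta\rangle)$, so $\operatorname{vol}(S_\eta)\le C^nZ$, where
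$$Z=E\operatorname{vol}\{\theta\in\Omega:\ |\langle\beta_i,\theta\rangle|\le1\text{ for all }i\}.$$

Split according to the codimension $j$ of $V=\operatorname{span}(\beta_1,\dots,\beta_n)$. Take a union bound over the at most $2^n$ index sets of a basis of $V$, and condition on the basis vectors.

The basis has a nonzero integer minor of order $m-j$. Its constraints therefore leave a subset of $\Omega$ of volume at most $2^{m-j}(2R)^j$. For each $\theta$ in that subset, each of the other vectors must lie in $V$ and satisfy $|\langle\beta_i,\theta\rangle|\le1$. There are at least $n-m$ of them, so Lemma 14 gives
$$Z\le C^n\sum_{j=0}^mR^j\Big(2^{-j}\sqrt{\frac{j+1}m}\Big)^{n-m}\le C^nm^{-n/2}\sum_{j=0}^m2^{-jm}(j+1)^{n/2}.$$
The second inequality uses $R\le2^{n-2m}$ and $m^m\le C^n$.

With $v=(j+1)m/n$, the last summand equals $2^m(n/m)^{n/2}(\sqrt v\,2^{-v})^n$, and $\sqrt v\le2^v$. Hence $Z\le(C\sqrt n/m)^n\le(C\log n/\sqrt n)^n$. □

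### 6.2 Proof of Lemma 7

Put
$$\delta=n^{-0.1},\qquad\eta=n^{-2},\qquad\ell=\lceil\log^2n\rceil,\qquad N=n-\ell.$$
A volume comparison handles the first $N$ rows. The remaining rows are added one at a time.

*Step 1: candidate vectors.* Fix a set $H$ of $\lceil n^{0.8}\rceil$ coordinates. Let $Y$ consist of the vectors $y$ with
$$2\delta\le y_i\le3\delta\ \ (i\in H),\qquad0.8\le|y_i|\le0.9\ \ (i\notin H),\qquad\Big|\sum_iy_i\Big|\le1.$$
Every choice of moduli in these ranges occurs in $Y$. To see this, start from the sum over $H$, which is $o(n)$, and give each further coordinate the sign opposite to the running sum. Hence $\operatorname{vol}(Y)\ge\delta^{|H|}10^{-n}\ge c^n$.

For each $y\in Y$, apply Lemma 5 with $\lambda=\eta/2$ and round the offset to the nearest multiple of $\eta$. There are $O(n^2)$ possible results. So there is one $a\in[-\kappa,\kappa]$ such that, with $p=c\eta/\sqrt n$, the set
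$$Y_a=\{y\in Y:\ P[|\langle b,y\rangle-a|\le\eta]\ge p\}$$
has volume at least $c^n$.

*Step 2: the first $N$ rows.* Call $b_1,\dots,b_N$ *good* if, for every $j\le N$,
$$\operatorname{dist}\big(b_j,\operatorname{span}(b_i:i<j)\big)\ge\tfrac14\sqrt{n-j+1},\qquad\operatorname{dist}\big(b_j,\operatorname{span}(b_i:i\le N,\ i\ne j)\big)\ge1.$$
Let $\Gamma$ be the random set of $y\in Y_a$ with $|\langle b_j,y\rangle-a|\le\eta$ for all $j\le N$.

Fix $y\in Y_a$ and condition on $y\in\Gamma$, an event of probability at least $p^N$. The rows remain independent, and each has density at most $1/p$ with respect to the uniform distribution. All the spans above have codimension at least $\ell$. By (2.2), the rows fail to be good with conditional probability at most $2N\cdot Ce^{-c\ell}/p\le1/2$. Integrating over $y$,
$$E[\mathbf 1_{\rm good}\operatorname{vol}(\Gamma)]\ge c^np^N.\tag{6.2}$$

Now suppose the rows are good. The projection of $\Gamma$ on their span lies in a parallelepiped. Its volume is $(2\eta)^N$ divided by the product of the successive distances, and that product is at least $4^{-N}\sqrt{n!/\ell!}$. The projection of $\Gamma$ on the orthogonal complement lies in a cube of side $2\sqrt n$. Since $n!/\ell!\ge e^{-n}n^N$,
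$$\operatorname{vol}(\Gamma)\le(2\sqrt n)^\ell(8\eta)^N\sqrt{\ell!/n!}\le C^np^N.\tag{6.3}$$
By (6.2) and (6.3), with probability at least $c^n$ the rows are good and $\Gamma$ contains a point $y^0$.

Fix such rows and such a point. Let $u_1,\dots,u_N$ be the basis of their span dual to $b_1,\dots,b_N$. The second condition of goodness says that $\|u_j\|_2\le1$. So
$$y=y^0-\sum_j(\langle b_j,y^0\rangle-a)u_j$$
satisfies the first $N$ equations exactly, and $\|y-y^0\|_2\le N\eta\le1/n$.

*Step 3: one more row.* Suppose that $j\le n-2$, that $y$ satisfies the equations of $b_1,\dots,b_j$, and that $\|y-y^0\|_2\le1/10$. Put $q=\lceil n^{0.7}\rceil$. We claim that, with probability at least $2^{-q}/13$ over $b=b_{j+1}$, some $y'$ with $\|y'-y\|_2\le40\delta$ satisfies all $j+1$ equations.

At most $\delta^{-2}$ coordinates of $y$ differ from those of $y^0$ by more than $\delta$. So $H$ contains $200$ disjoint sets of size $q$ on which $\delta\le y_i\le4\delta$. Choose orthonormal vectors $v',v''$ orthogonal to $b_1,\dots,b_j$. One of the $200$ sets, say $I$, has
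$$\sum_{i\in I}\big((v_i')^2+(v_i'')^2\big)\le1/100.$$

Choose a unit vector $v$ in the span of $v',v''$ with $\sum_{i\in I}v_i=0$. Then $\sum_{i\in I}v_i^2\le1/100$. We can order $I$ so that all partial sums of the $v_i$ lie in $[-1/10,1/10]$, by always taking next an entry whose sign is opposite to the current sum.

Reveal $b$ outside $I$, and put
$$X=\sum_{i\notin I}b_iy_i,\qquad X'=\sum_{i\notin I}b_iv_i,\qquad\Sigma=\sum_{i\in I}y_i\ge n^{0.6},$$
where in this display $b_i$ denotes the $i$th coordinate of $b$.

We have $\|y\|_\infty\le1$ and $|\sum_iy_i|\le1+\sqrt n/10\le\sqrt n$. Thus $|EX+\Sigma/2|\le\sqrt n/2$ and $\operatorname{Var}X\le n/4$. By Chebyshev's inequality, $X\le a\le X+\Sigma$ with probability $1-o(1)$.

Also $E(X')^2\ge0.99/4$ and $E(X')^4\le3(E(X')^2)^2$. The Paley–Zygmund inequality gives $P[|X'|\ge1/4]\ge1/12$. Both events therefore occur with probability at least $1/13$.

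When they do, there is an initial segment of $I$ such that setting $b$ equal to $1$ on it, and to $0$ on the rest of $I$, gives $|\langle b,y\rangle-a|\le4\delta$. The ordering of $I$ ensures $|\langle b,v\rangle|\ge1/4-1/10\geq 1/10$. This pattern on $I$ has probability $2^{-q}$, and then
$$y'=y-\frac{\langle b,y\rangle-a}{\langle b,v\rangle}\,v$$
proves the claim.

*Step 4: conclusion.* Apply the claim for $j=N,\dots,n-2$. The total displacement from $y^0$ is at most $1/n+40\ell\delta\le1/10$, so its hypothesis holds throughout. All steps succeed with probability at least $(2^{-q}/13)^\ell\ge2^{-n}$.

The final vector satisfies all $n-1$ equations and is within $1/10$ of $y^0\in Y$ in the Euclidean norm. It therefore lies in $[-1,1]^n$, has $|\sum_iy_i|\le\sqrt n$, and has $|y_i|\ge0.7$ outside $H$. □
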